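# Reversal of the Variance-Flatness Relation along Long Dropout Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) of a dropout trajectory near a minimum finds larger variance in sharper directions. We ask what becomes of this inverse variance-flatness relation when the trajectory is recorded long enough for the restoring force to act. We first bound the covariance of dropout noise above and below by multiples of the Hessian. The stationary fluctuations are then nearly isotropic, which suggests that the relation should fade. We prove that it reverses instead. Suppose that the Hessian eigenvalues decay like $j^{-\alpha}$ with $\alpha\ge1$, the learning rate is small, and the window lasts $T$ relaxation times of the sharpest direction. Until the flattest directions relax, the principal components split at the index $T^{1/(\alpha+1)}$. Before this index, variance *grows* as the power $2+2/\alpha$ of flatness. After it, variance decays with the opposite exponent. The sharpest Hessian directions lie in between. The bounds are two-sided, hold for individual components, and do not require the noise covariance to commute with the Hessian.

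## 1 Introduction

Dropout trains a neural network while removing neurons at random (Srivastava et al., 2014). The resulting noise is strongly anisotropic, and its geometry is often used to explain why dropout finds flat minima.

Zhang, Li, Luo and Xu (2023) study this geometry through a stochastic modified equation and through experiments. They collect two kinds of data near a minimum: random gradients at frozen parameters, and consecutive parameter iterates. Both show larger variance in sharper directions, and both are read as measurements of the noise. A trajectory, however, also depends on the restoring force and on the length of the recording. This leads to our question: *what does PCA of a dropout trajectory measure as the window grows?*

We first prove a two-sided matrix inequality between the noise covariance and the Hessian (Theorem 1). It accounts for the inverse relation in gradient data, and it excludes any such power law from the stationary covariance of the parameters.

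Our main result (Theorem 2) describes the finite windows in between. The variance-flatness plot has two mirror-image branches, and the leading components lie on the branch where flatter directions have *larger* variance. The inverse relation survives only in a tail that recedes as the window grows. The sharpest directions of the loss move to the middle of the PCA spectrum and become nearly orthogonal to the leading components. The main tool is a fluctuation-dissipation inequality that holds in all directions simultaneously, so that it applies to directions chosen by the trajectory itself.

## 2 Related works

**Dropout noise.** Wei, Kakade and Ma (2020) separate the mean effect of dropout from the effect of its noise. Zhang, Li, Luo and Xu (2023) obtain an approximate resemblance between covariance and Hessian by expanding the loss to first order in the mask. Theorem 1 makes no approximation, and its lower bound relies on the second-order term.

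**Variance and flatness.** Feng and Tu (2021) found the inverse relation for stochastic gradient descent (SGD), with a measured exponent near 4. Gross, Raulf and Räth (2023) derive exponent 2 for stationary fluctuations in two-layer linear networks. Zhang, Yang and Tu (2026) study superlinear relations between SGD noise and curvature. Noise proportional to the Hessian is known to give isotropic stationary fluctuations (Jastrzębski et al., 2017), and Yaida (2019) derives stationary fluctuation-dissipation identities. Kühn and Rosenow (2023, Appendix F) show numerically that PCA of a finite trajectory distorts the measured relation and steepens its exponent.

**PCA of trajectories.** The closest precursor is Antognini and Sohl-Dickstein (2018). They compute the PCA of random walks and isotropic Ornstein–Uhlenbeck processes when the dimension is much larger than the number of steps. They also argue informally that, in an anisotropic potential, directions of low curvature eventually dominate the projected trajectory. That observation anticipates our leading branch. We treat a spectrum of bounded or logarithmic effective rank, and prove the variance, the curvature and the index range of both branches.

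## 3 Preliminary

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The notation $x\asymp_K y$ means $y/K\le x\le Ky$.

### 3.2 Two-layer neural networks and dropout

Given samples $(x_s,y_s)_{s=1}^n$, put
$$\phi_{sr}=a_r\sigma(w_r^\top x_s),\qquad e_s=\sum_{r=1}^m\phi_{sr}-y_s,\qquad P_s=\sum_{r=1}^m\phi_{sr}^2 .$$
As in the Hessian computation of Zhang, Li, Luo and Xu (2023), the activation $\sigma$ is piecewise linear and the output weights $a_r$ are fixed. The trained parameter is $\theta=(w_r)_{r=1}^m$.

Fix $p\in(0,1)$ and put $\nu=(1-p)/p$. Each mask entry $\eta_{sr}$ equals $1/p$ with probability $p$, and $0$ otherwise. Dropout performs
$$\theta_{k+1}=\theta_k-\varepsilon\nabla R(\theta_k;\eta^{(k)}),\qquad R(\theta;\eta)=\frac1{2n}\sum_s\Big(\sum_r\eta_{sr}\phi_{sr}-y_s\Big)^2 .$$
Masks are independent across steps, neurons and samples, as in Srivastava et al. (2014). Section 5.2 treats one mask shared by all samples. The modified loss is
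$$\mathcal L(\theta)=\mathbb E R(\theta;\eta)=\frac1{2n}\sum_s(e_s^2+\nu P_s).$$

Let $\theta^*$ be a critical point of $\mathcal L$ at which no preactivation lies on a kink, and set
$$H=\nabla^2\mathcal L(\theta^*),\qquad \Sigma=\operatorname{Cov}\nabla R(\theta^*;\eta).$$
We use only that the $\phi_{sr}$ are affine near $\theta^*$. The results therefore also cover one hidden weight matrix of a deep piecewise linear network with dropout before its output layer.

Near $\theta^*$, all updates lie in the span of the $\nabla\phi_{sr}$, which is the range of $H$. We work in this space. Its dimension is $D$, and $H$ has eigenvalues $h_1\ge\dots\ge h_D>0$ with orthonormal eigenvectors $\psi_j$.

### 3.3 Trajectory data and flatness

Start at $\theta^*$, discard $\lfloor T_0/\varepsilon\rfloor$ steps, and record the next $\lfloor T/(\varepsilon h_1)\rfloor$ iterates. The principal directions $v_1,\dots,v_D$ are the eigenvectors of their empirical covariance, in order of decreasing variance. For a unit vector $v$, define its curvature and flatness by
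$$\kappa(v)=\frac{v^\top Hv}{h_1},\qquad F(v)=\kappa(v)^{-1/2}.$$
Up to a factor independent of $v$, $F(v)$ is the width of the interval on which the quadratic model of $\mathcal L$ stays below twice its minimum. It is thus the interval flatness of that model.

## 4 The noise structure of dropout

**Theorem 1 (Hessian-variance alignment).** *Suppose that, at $\theta^*$, every sample satisfies $P_s>0$ and $\max_r\phi_{sr}^2\le P_s/3$. Let*
$$\beta=\max_{s,r}\frac{(e_s+(\nu-1)\phi_{sr})^2}{\nu P_s}.$$
*Then*
$$\frac{\nu\min_sP_s}{3(1+2\beta)\,n}\,H\ \preceq\ \Sigma\ \preceq\ \frac{2(1+\beta)\,\nu\max_sP_s}{n}\,H .$$

The proof is in Appendix A. We write the conclusion as
$$A^{-1}\ell H\preceq\Sigma\preceq A\ell H, \tag{1}$$
where $\ell>0$ is a noise level and $A\ge1$ depends only on $\beta$ and $\max_sP_s/\min_sP_s$.

By (1), the gradient variance along every direction $v$ is within a factor $A$ of $\ell h_1F(v)^{-2}$. This is an inverse relation with exponent 2. On the other hand, the linearized stochastic modified equation has stationary covariance
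$$\varepsilon\int_0^\infty e^{-tH}\Sigma e^{-tH}dt .$$
By (1), all its eigenvalues lie in $[\varepsilon\ell/(2A),\,A\varepsilon\ell/2]$. We therefore measure variances in units of $\varepsilon\ell$, and write the empirical variance along $v_i$ as $\varepsilon\ell\lambda_i$.

## 5 The effect of the window on the variance-flatness relation

### 5.1 The two branches

**Assumption 1.** Inequality (1) holds, and for some $\alpha\ge1$,
$$A^{-1}j^{-\alpha}\le h_j/h_1\le Aj^{-\alpha}\qquad(1\le j\le D).$$

Power-law Hessian spectra have been reported in trained networks (Xie et al., 2022). For an explicit example, take ReLU, $m\ge3$, $a_r=1/m$, all inputs $(1,\pm2^{-\alpha/2},\dots,\pm d^{-\alpha/2})$, and all labels equal to $1$. The point $w_r=(1+\nu/m)^{-1}(1,0,\dots,0)$ is critical. There $P_s$ is constant, $\beta=1/(\nu m)$, and
$$H=m^{-2}(\mathbf 1\mathbf 1^\top+\nu I)\otimes\operatorname{diag}(j^{-\alpha})_{j\le d}.$$
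Assumption 1 then holds with $A$ independent of $d$.

Set
$$i_*=T^{1/(\alpha+1)},\qquad F_*=i_*^{\alpha/2},\qquad \Gamma=\sum_{j=1}^Dj^{-\alpha}.$$
For $\alpha>1$, $\Gamma$ is bounded independently of $D$. For $\alpha=1$, it is at most $1+\log D$.

**Theorem 2 (Reversal).** *Let Assumption 1 hold and let $\delta\in(0,1)$. There is $K_0=K_0(\alpha,A,\delta)\ge2$ such that the following holds with $K=K_0\Gamma^{K_0}$. Let $T\ge1$ and $K^3T^{1/\alpha}\le D$. For every sufficiently large $T_0$ and then every sufficiently small $\varepsilon$, with probability at least $1-\delta$, simultaneously for all $i\le D/K$:*

1. *The variances satisfy*
$$\lambda_i\asymp_K\begin{cases}(i_*/i)^{1+1/\alpha},& i\le i_*,\\ (i_*/i)^{1+\alpha},& i\ge i_*.\end{cases}$$
2. *If $i\le i_*/K$, then $\kappa(v_i)\asymp_K i/T$. The upper bound holds for every unit vector in $\operatorname{span}(v_1,\dots,v_i)$.*
3. *If $i\ge Ki_*$, then $\kappa(v_i)\asymp_K i^{-\alpha}$. The upper bound holds for every unit vector in $\operatorname{span}(v_i,\dots,v_D)$.*
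4. *Every Hessian eigenvector satisfies*
$$\sum_{i_*/K<l<Ki_*}\langle\psi_j,v_l\rangle^2\ \ge\ 1-2A\,(j/i_*)^{\alpha}.$$

Eliminating $i$ gives, up to powers of $K$,
$$\lambda_i\approx\Big(\frac{F(v_i)}{F_*}\Big)^{2+2/\alpha}\quad(i\ll i_*),\qquad\qquad \lambda_i\approx\Big(\frac{F(v_i)}{F_*}\Big)^{-(2+2/\alpha)}\quad(i\gg i_*).$$
The two lines meet at the stationary variance level. The condition $K^3T^{1/\alpha}\le D$ says that the flattest directions have not relaxed during the window.

The following heuristic explains the result. The $i$th component oscillates about $i$ times during the window. A Hessian direction with relaxation rate $\omega=T\kappa$ carries variance of order $\omega/(\omega^2+i^2)$ at this frequency, and this is largest at $\omega=i$. About $(T/i)^{1/\alpha}$ directions have such a rate. When this number exceeds $i$, PCA builds its component from them, so slower components select flatter directions. When it is below $i$, earlier components have already used those directions.

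Projection on the Hessian eigenvectors does not show the reversal. By Lemma 1 below, the expected variance of the limiting trajectory along $\psi_j$ is of order $\min(1,Tj^{-\alpha})$. Gradient data, Hessian projections and trajectory PCA thus obey three different laws at the same minimum.

### 5.2 A shared mask

The stochastic modified equation of Zhang, Li, Luo and Xu (2023) uses one mask for all samples. The lower bound in (1) can then fail, but the reversed branch remains an upper envelope.

**Theorem 3.** *Keep the hypotheses of Theorem 2, with $\Sigma$ still denoting the covariance for independent masks. Run dropout with a shared mask, and write the principal variances as $n\varepsilon\ell\lambda_i$. For $T_0$ and $\varepsilon$ chosen in the same order, with probability at least $1-\delta$,*
$$\lambda_i\le K\max\big\{1,\ (F(v_i)/F_*)^{2+2/\alpha}\big\}\qquad\text{for all }i\le D.$$

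Theorems 2 and 3 are proved in Appendices B–E.

## 6 Conclusion

Under the conditions of Theorem 1, dropout noise is comparable to the Hessian in every direction. Nevertheless, the leading components of a long trajectory have more variance where the loss is flatter. The theorem predicts that curvature first rises linearly with the PCA index and later decays like the Hessian spectrum, with a transition that moves as $T^{1/(\alpha+1)}$.

We have not tested this prediction experimentally. Our results take the learning rate to zero for a fixed network and window, and give no rate for that limit. They do not determine the individual curvatures in the middle range, or lower bounds for a shared mask.

## Appendix A. Proof of Theorem 1

Fix a direction $v$. Put $z_{sr}=\langle v,\nabla\phi_{sr}\rangle$ and $Z_s=\sum_rz_{sr}$. Since the $\phi_{sr}$ are locally affine,
$$v^\top Hv=\frac1n\sum_s\big(Z_s^2+\nu|z_s|^2\big).$$
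Write $\xi=\eta-1$. Independence across samples gives
$$v^\top\Sigma v=\frac1{n^2}\sum_s\operatorname{Var}g_s,\qquad g_s=(e_s+\langle\xi_s,\phi_s\rangle)(Z_s+\langle\xi_s,z_s\rangle).$$

Drop the index $s$ and let $\mathsf D=\operatorname{diag}(e+(\nu-1)\phi_r)$. The identity $\xi_r^2=\nu+(\nu-1)\xi_r$ gives
$$g-\mathbb Eg=\langle\xi,Z\phi+\mathsf Dz\rangle+\sum_{r<l}\xi_r\xi_l(\phi_rz_l+\phi_lz_r).$$
The monomials in $\xi$ are orthogonal. Hence $\operatorname{Var}g=V_1+V_2$, where
$$V_1=\nu|Z\phi+\mathsf Dz|^2,\qquad V_2=\nu^2\Big(P|z|^2+\langle\phi,z\rangle^2-2\sum_r\phi_r^2z_r^2\Big).$$
By the hypotheses,
$$\tfrac13\nu^2P|z|^2\le V_2\le2\nu^2P|z|^2,\qquad |\mathsf Dz|^2\le\beta\nu P|z|^2 .$$
It follows that $\operatorname{Var}g\le2(1+\beta)\nu P(Z^2+\nu|z|^2)$. Conversely, $\nu PZ^2\le2V_1+2\beta\nu^2P|z|^2$, so
$$\nu P(Z^2+\nu|z|^2)\le2V_1+3(1+2\beta)V_2\le3(1+2\beta)\operatorname{Var}g .$$
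Summing over $s$ proves the theorem. ∎

## Appendix B. The limiting process and its Fourier coefficients

From now on, $c$ and $C$ denote positive constants depending only on $\alpha,A,\delta$, and $\asymp$ means equality up to such constants.

### B.1 The limit

Use the basis $(\psi_j)$ and set
$$\Omega=TH/h_1=\operatorname{diag}(\omega_j),\qquad S=T\Sigma/(\ell h_1).$$
Then $\omega_j\asymp Tj^{-\alpha}$ and $A^{-1}\Omega\preceq S\preceq A\Omega$.

Consider the Markov chain $(\theta_k-\theta^*)/\sqrt{\varepsilon\ell}$ with time step $\varepsilon h_1/T$. At a state $x$, the mean and second moment of its increment, divided by the time step, converge locally uniformly to $-\Omega x$ and $S$. Its jumps are locally uniformly $O(\sqrt\varepsilon)$. These conditions imply weak convergence on compact time intervals to
$$dX_t=-\Omega X_t\,dt+dM_t,\qquad M_t=S^{1/2}W_t$$
(Stroock and Varadhan, 1979, Theorem 11.2.3). In particular, the iterates stay in the affine neighborhood of $\theta^*$ with probability tending to one.

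Letting $T_0\to\infty$ makes the process stationary on the window. The empirical covariance divided by $\varepsilon\ell$ therefore converges in law, in this iterated limit, to
$$Q=\int_0^1\tilde X_t\tilde X_t^\top dt,\qquad \tilde X_t=X_t-\bar X,\qquad \bar X=\int_0^1X_t\,dt,$$
with $X$ stationary. Until the transfer step in Appendix E, $\lambda_i$ and $v_i$ refer to $Q$.

By Parseval's identity, $Q=YY^\top$, where
$$Y_{jk}=\sqrt2\int_0^1(X_t)_j\cos(\pi kt)\,dt,\qquad j\le D,\quad k\ge1 .$$

**Lemma 1.** *For every finitely supported array $(b_{jk})$,*
$$\operatorname{Var}\sum_{j,k}b_{jk}Y_{jk}\asymp\sum_{j,k}b_{jk}^2\sigma_{jk}^2,\qquad \sigma_{jk}^2=\frac{\omega_j}{\omega_j^2+k^2}.$$
*Moreover, $\operatorname{Cov}(X_t-X_s)\preceq A|t-s|\Omega$.*

*Proof.* We have $X_t=\int_{-\infty}^te^{-(t-s)\Omega}S^{1/2}dW_s$. A linear functional of $X$ thus has variance $\int g_s^\top Sg_s\,ds$, with $g$ independent of $S$. At the cost of a factor $A$, we may take $S=\Omega$. The coordinates are then independent, with covariances $\frac12e^{-\omega_j|t-s|}$. The bound on increments follows.

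Fix a coordinate with rate $\omega$. The kernel $e^{-\omega|t-s|}/(2\omega)$ is the Green function on $[0,1]$ of the form
$$\mathcal E(g)=\mathcal E_0(g)+\omega\big(g(0)^2+g(1)^2\big),\qquad \mathcal E_0(g)=\int_0^1(g'^2+\omega^2g^2).$$
For $f=\sum_kb_k\sqrt2\cos(\pi kt)$, the required variance is therefore
$$\omega\sup_{g\in H^1[0,1]}\{2\langle f,g\rangle-\mathcal E(g)\}.$$
With $\mathcal E_0$ in place of $\mathcal E$, the supremum equals $\sum_kb_k^2/(\omega^2+\pi^2k^2)$ and is attained at a function of mean zero.

Always $\mathcal E\ge\mathcal E_0$. A function $g$ of mean zero vanishes somewhere, so $g(0)^2+g(1)^2\le2\int|gg'|$ and $\mathcal E(g)\le2\mathcal E_0(g)$. The two suprema thus differ by a factor of at most $2$. ∎

### B.2 Bounds on blocks

Subscripts such as $Y_{\ge L,\ge k}$ select rows and columns. Put $\mu(L)=TL^{-\alpha}$. Grouping indices into blocks of length $L$ gives $\sum_{L\le j\le D}j^{-\alpha}\le\Gamma L^{1-\alpha}$. Consequently,
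$$\sum_{j\ge L}\omega_j\le C\Gamma L\mu(L),\qquad \operatorname{tr}\big[\Omega(\Omega+\mu(L))^{-1}\big]\le C\Gamma L. \tag{2}$$

We use two standard facts.

- **Gaussian concentration.** Suppose that every norm-one linear functional of a centered Gaussian element $Z$ has variance at most $s^2$. Then $\|Z\|\le\mathbb E\|Z\|+s\sqrt{2t}$ with probability at least $1-e^{-t}$.
- **The Chevet–Gordon inequality.** For a standard Gaussian matrix $Z$ and fixed matrices $U,V$, we have $\mathbb E\|UZV\|\le\|U\|_F\|V\|+\|U\|\|V\|_F$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1).

The second bound also holds for any centered Gaussian matrix whose covariance is dominated by that of $UZV$. To see this, add an independent Gaussian matrix and apply Jensen's inequality. Infinitely many columns are handled by monotone limits.

**Lemma 2.** *For integers $L,k\ge1$ and $t\ge0$, each of the following holds with probability at least $1-e^{-t}$:*
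$$\|Y_{\ge L,\ge k}\|^2\le C\mu(L)k^{-2}(\Gamma L+k+t), \tag{3}$$
$$\|(\Omega+\mu(L))^{-1/2}Y_{\cdot,\ge k}\|^2\le Ck^{-2}(\Gamma L+k+t), \tag{4}$$
$$\|Y_{\le L,\ge k}\|^2\le C\big(1+(L+t)/k\big). \tag{5}$$

*Proof.* For (3) and (4), combine Lemma 1 and $\sigma_{jl}^2\le\omega_j/l^2$ with the two facts above. The Frobenius norms are bounded by (2) and $\sum_{l\ge k}l^{-2}\le2/k$.

For (5), note that $\sum_l\sigma_{jl}^2\le\pi/2$, and that $\sigma_{jl}^2\le1/(2k)$ for $l\ge k$. For a fixed unit vector $v$, the vector $Y_{\le L,\ge k}^\top v$ thus has mean squared norm at most $C$, and variance at most $C/k$ in every direction. Apply concentration on a $1/2$-net of at most $5^L$ unit vectors. ∎

Fix an index $i\le D/K$. Call an event *likely* if it fails with probability at most $\delta e^{-i}/100$. We use fewer than twenty such events for each $i$. All of them therefore hold together, for all $i$, with probability greater than $1-\delta/2$. Taking $t=Ci$ makes (3)–(5) likely.

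**Lemma 3.** *Let $i\le L\le D/3$ and $\mathcal R=\{L+1,\dots,3L\}$. It is likely that*
$$|Y_{\mathcal R,\le L}\,u|^2\ge cL\sum_{k\le L}\frac{\mu(L)}{\mu(L)^2+k^2}\,u_k^2\qquad\text{for all }u\in\mathbb R^L .$$

*Proof.* Divide column $k$ by the square root of the displayed fraction. By Lemma 1, the resulting $2L\times L$ Gaussian matrix $Z$ has covariance between $cI$ and $CI$. It is likely that $\|Z\|\le C_1\sqrt L$.

For a fixed unit vector $u$, the density of $Zu$ is at most $C^L$. Hence $\mathbb P(|Zu|\le2\gamma\sqrt L)\le(C\gamma)^{2L}$. The unit sphere has a $\gamma/C_1$-net of size at most $(3C_1/\gamma)^L$. So, outside a further event of probability $(C\gamma)^L$, we have $|Zu|\ge\gamma\sqrt L$ on the whole sphere. Choose $C_1$ large and then $\gamma$ small. ∎

## Appendix C. The principal variances

For $l\le D$, define
$$J_l=\max\{l,\lceil(T/l)^{1/\alpha}\rceil\},\qquad \mu_l=\mu(J_l)\le l,\qquad \Lambda_l=J_l\mu_l/l^2 .$$
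Direct substitution gives
$$\begin{aligned}
l\le i_*:&\quad \mu_l\asymp l,\qquad \Lambda_l\asymp J_l/l\asymp(i_*/l)^{1+1/\alpha};\\
l>i_*:&\quad J_l=l,\qquad \mu_l=Tl^{-\alpha},\qquad \Lambda_l=\mu_l/l=(i_*/l)^{1+\alpha}.
\end{aligned} \tag{6}$$
For the fixed index $i$, abbreviate $J=J_i$, $\mu=\mu_i$ and $\Lambda=\Lambda_i$. The hypotheses give $J\le2D/K$. For large $K_0$, this ensures $L\le D/3$ in both applications of Lemma 3 below.

**Lemma 4.** *It is likely that*
$$c\Lambda\le\lambda_i\le C\Gamma\Lambda,\qquad \log\det\big(I+Q/(\Gamma\Lambda)\big)\le Ci .$$

*Proof.* Apply Lemma 3 with $L=J$ to vectors supported on the first $i$ columns. Since $\mu\le i$, the min-max principle gives $\lambda_i\ge cJ\mu/i^2=c\Lambda$.

For the upper bounds, consider any $l\le D$. If $l\le i_*$, deleting $l-1$ columns gives
$$\lambda_l\le\|Y_{\le J_l,\ge l}\|^2+\|Y_{\ge J_l,\ge l}\|^2 .$$
If $l>i_*$, let $L=\lceil l/2\rceil$. Deleting $L-1$ rows and $L-1$ columns gives $\lambda_l\le\|Y_{\ge L,\ge L}\|^2$.

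Apply (3) and (5) with $t=C(i+l)$, and take a union bound over $l$. It is likely that
$$\lambda_l\le C\Gamma\Lambda_l(1+i/l)\qquad\text{for all }l\le D .$$
This includes the upper bound on $\lambda_i$. By (6), it also bounds the logarithmic determinant by
$$\sum_{l\le i}\log\big(1+C(i/l)^{2+\alpha}\big)+C\sum_{l>i}(i/l)^{1+1/\alpha}\le Ci .\qquad∎$$

## Appendix D. The curvature of the principal directions

### D.1 Lower bound

**Lemma 5.** *On finitely many likely events, $v_i^\top\Omega v_i\ge c\,\Gamma^{-4\alpha-1}\mu$.*

*Proof.* Put $q=v_i^\top\Omega v_i$ and $u=Y^\top v_i/\sqrt{\lambda_i}$. Then $|u|=1$ and $Yu=\sqrt{\lambda_i}\,v_i$. We may assume $q\le\mu$.

Let $k=\lceil B\Gamma\rceil i$ with $B\ge1$. By (4) with $L=J$,
$$\lambda_i|u_{>k}|^2\le C(q+\mu)k^{-2}(\Gamma J+k)\le C\Lambda/B .$$
By Lemma 4, a sufficiently large constant $B$ gives $|u_{\le k}|^2\ge1/2$.

Now take $L=\lceil B'\Gamma^2\rceil J\ge k$, and put $\mu'=\mu(L)\le k$ and $\mathcal R=\{L+1,\dots,3L\}$. Lemma 3 and (3) give
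$$|Y_{\mathcal R,\cdot}\,u|\ge|Y_{\mathcal R,\le L}u_{\le L}|-\|Y_{\mathcal R,>L}\|\ge\frac{c\sqrt{L\mu'}}k-C\sqrt{\frac{\Gamma\mu'}L}.$$
For a sufficiently large constant $B'$, the last term is at most half of the one before it. Therefore
$$q\ge c\mu'\,\frac{|Y_{\mathcal R,\cdot}\,u|^2}{\lambda_i}\ge\frac{cL\mu'^2}{k^2\Gamma\Lambda}\ge c\mu\,\Gamma^{-3}(J/L)^{2\alpha-1}\ge c\,\Gamma^{-4\alpha-1}\mu .\qquad∎$$

### D.2 A fluctuation-dissipation inequality for a finite window

The stationary covariance solves $\Omega Q_\infty+Q_\infty\Omega=S$. The next lemma bounds the error in this identity for $Q$. Its proof uses the Gaussian mixture method for self-normalized martingales (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011).

**Lemma 6.** *Fix $B\ge1$. On finitely many likely events, every unit vector $v$ satisfies, with $\lambda=v^\top Qv$ and $q=v^\top\Omega v$,*
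$$\big|v^\top(\Omega Q+Q\Omega-S)v\big|\le C\sqrt{\Gamma J(\lambda+\Gamma\Lambda)(q+\mu)}+CB\Gamma i\lambda+\frac{CJ}{Bi}(q+\mu). \tag{7}$$
*The constant $C$ does not depend on $B$.*

*Proof.* Let $G=\int_0^1X_t\,dM_t^\top-\bar XM_1^\top$. Apply Itô's formula to $X_tX_t^\top$, and subtract $\bar X(X_1-X_0)^\top$ and its transpose. Since $X_1-X_0=-\Omega\bar X+M_1$, we obtain
$$\Omega Q+Q\Omega-S=G+G^\top+\tilde X_0\tilde X_0^\top-\tilde X_1\tilde X_1^\top. \tag{8}$$

*The endpoint terms.* Put $\tau=1/(B\Gamma i)$ and $\Delta=X_1-\tau^{-1}\int_{1-\tau}^1X_t\,dt$. Lemma 1 gives $\operatorname{Cov}\Delta\preceq A\tau\Omega$. By (2) and concentration, it is likely that $|(\Omega+\mu)^{-1/2}\Delta|^2\le C\tau\Gamma J$. Cauchy–Schwarz then gives
$$\langle v,\tilde X_1\rangle^2\le2\lambda/\tau+2\langle v,\Delta\rangle^2\le2B\Gamma i\lambda+\frac{CJ}{Bi}(q+\mu).$$
The same argument applies at time $0$.

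*A normalizing matrix.* The process $\tilde X$ is not adapted, so we add a constant coordinate to account for the centering. Set $z=\Gamma\Lambda$ and $b^2=Ti/\Lambda=i^3J^{\alpha-1}$. Define
$$\zeta_t=\begin{pmatrix}(X_t-X_0)/\sqrt z\\ b\end{pmatrix},\qquad V=I+\int_0^1\zeta_t\zeta_t^\top dt,\qquad U=\int_0^1\zeta_t\,dM_t^\top .$$
By Lemma 1, $\mathbb E|\tilde X_0|^2\le C\Gamma T$. It is thus likely that $|\tilde X_0|^2\le C\Gamma Ti=Czb^2$. Taking a Schur complement gives
$$\det V=(1+b^2)\det\Big(I+\frac Qz+\frac{\tilde X_0\tilde X_0^\top}{z(1+b^2)}\Big)\le C(1+b^2)\det(I+Q/z).$$
Since $b^2\le J^{\alpha+2}$, Lemma 4 yields $\log\det V\le CJ$.

*A uniform martingale bound.* Fix $w$ with $w^\top Sw=1$. For each deterministic vector $g$, the exponential supermartingale gives
$$\mathbb E\exp\big(\langle g,Uw\rangle-\tfrac12g^\top(V-I)g\big)\le1 .$$
Integrating over a standard Gaussian $g$, we find
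$$\mathbb E\Big[(\det V)^{-1/2}\exp\big(\tfrac12|V^{-1/2}Uw|^2\big)\Big]\le1 .$$
By scaling and Markov's inequality, any fixed $w$ satisfies, with probability at least $1-e^{-t}$,
$$|V^{-1/2}Uw|^2\le(w^\top Sw)(\log\det V+2t). \tag{9}$$

Let $\Pi_0$ project onto the coordinates $j\le J$. For $r\ge1$, let $\Pi_r$ project onto the coordinates $2^{r-1}J<j\le\min(2^rJ,D)$. If $y$ is a unit vector in the range of $\Pi_r$ and $w=(\Omega+\mu)^{-1/2}y$, then $w^\top Sw\le C2^{-\alpha r}$.

Apply (9) with $t=C2^rJ$ on a $1/2$-net in each nonempty block. Each net has at most $5^{2^rJ}$ points, so it is likely that all these bounds hold. They imply
$$\|V^{-1/2}U(\Omega+\mu)^{-1/2}\|^2\le\sum_r\|V^{-1/2}U(\Omega+\mu)^{-1/2}\Pi_r\|^2\le CJ\sum_{r:\,2^{r-1}\le D}2^{(1-\alpha)r}\le C\Gamma J .$$

*The martingale term.* Given $v$, put $\chi=(\sqrt z\,v,\ \langle v,\tilde X_0\rangle/b)$. Then $\langle\chi,\zeta_t\rangle=\langle v,\tilde X_t\rangle$ and $\chi^\top U=v^\top G$. Also $\chi^\top V\chi=|\chi|^2+\lambda\le Cz+\lambda$. Hence
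$$|v^\top Gv|\le|V^{1/2}\chi|\;\|V^{-1/2}U(\Omega+\mu)^{-1/2}\|\,\sqrt{q+\mu}\le C\sqrt{\Gamma J(\lambda+\Gamma\Lambda)(q+\mu)} .$$
Substituting these bounds into (8) proves (7). ∎

### D.3 Upper bound

**Lemma 7.** *Let $E=\operatorname{span}(v_1,\dots,v_i)$ if $i\le i_*/K$, and $E=\operatorname{span}(v_i,\dots,v_D)$ if $i\ge Ki_*$. On the preceding events, with a suitable constant $B$ in Lemma 6, every unit vector $v\in E$ satisfies $v^\top\Omega v\le C\Gamma^2\mu$.*

*Proof.* Let $v$ maximize $q=v^\top\Omega v$ on the unit sphere of $E$, and put $\lambda=v^\top Qv$. The projection of $\Omega v$ onto $E$ is $qv$. Since $Qv\in E$, the left side of (7) equals $|2\lambda q-v^\top Sv|$.

Suppose that $i\le i_*/K$. For large $K_0$, Lemma 4 gives $\lambda\ge\lambda_i\ge c\Lambda\ge A$, so the left side is at least $\lambda q$. By (6), $i\le C\mu$ and $J/i\le C\Lambda\le C\lambda$. We divide (7) by $\lambda$.

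Suppose instead that $i\ge Ki_*$. For large $K_0$, we have $\lambda\le\lambda_i\le C\Gamma\Lambda\le1/(4A)$, so the left side is at least $q/(2A)$. By (6), $J=i$ and $i\Lambda=\mu$.

In both cases,
$$q\le C\Gamma\sqrt{\mu(q+\mu)}+CB\Gamma^2\mu+\frac CB(q+\mu),$$
with $C\ge1$ independent of $B$. Choosing $B=2C$ and solving for $q$ gives the claim. ∎

## Appendix E. Proofs of the main theorems

**Proof of Theorem 2.** We have $\kappa(v)=v^\top\Omega v/T$. Lemmas 4, 5 and 7, together with (6), prove statements 1–3 for $Q$ with probability greater than $1-\delta/2$. Enlarging $K_0$ makes all their inequalities strict.

The spectrum of $Q$ is almost surely simple. Indeed, the lower bound in Lemma 1 shows that the first $D$ columns of $Y$ have a nondegenerate Gaussian law conditionally on the others. The discriminant of $YY^\top$ is a nonzero polynomial in these columns.

The symmetric matrices that have simple spectrum and satisfy the strict inequalities form an open set. The weak convergence in Appendix B.1 and the portmanteau theorem therefore transfer statements 1–3 to the dropout iterates.

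For statement 4, let $\Pi$ project either onto the components $l\le i_*/K$ or onto the components $l\ge Ki_*$. Note that $\lceil Ki_*\rceil\le D/K$. Statements 2 and 3 give $\|\Pi H\Pi\|\le h_1i_*^{-\alpha}$ in both cases. Since $h_j\psi_j\psi_j^\top\preceq H$,
$$|\Pi\psi_j|^2\le\|\Pi H\Pi\|/h_j\le A(j/i_*)^\alpha .$$
Adding the two bounds completes the proof. ∎

**Proof of Theorem 3.** Sharing the mask changes neither $\mathcal L$ nor the law of any single $g_s$ in Appendix A. By convexity,
$$\operatorname{Var}\Big(\frac1n\sum_sg_s\Big)\le\frac1n\sum_s\operatorname{Var}g_s .$$
The new covariance is thus at most $n\Sigma$, and after rescaling, $S\preceq A\Omega$. The upper bounds in Lemmas 1, 2 and 4, and all of Lemma 6, use only this side of (1).

Let $(\lambda,v)$ be an eigenpair of $Q$ with $\lambda\ge\max(A,4)$, and set $i=\lceil i_*\lambda^{-\alpha/(\alpha+1)}\rceil$. Then $i\le i_*$ and $\lambda\ge c\Lambda_i$. The calculation in the first case of Lemma 7 applies to $v$ and gives $T\kappa(v)\le C\Gamma^2i$.

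Since $\lambda\le\lambda_1\le C\Gamma i_*^{1+1/\alpha}$, we also have $i\le C\Gamma i_*\lambda^{-\alpha/(\alpha+1)}$. Consequently,
$$\kappa(v)\le C\Gamma^3i_*^{-\alpha}\lambda^{-\alpha/(\alpha+1)},\qquad\text{and so}\qquad \lambda\le C\Gamma^6\big(F(v)/F_*\big)^{2+2/\alpha}.$$
For large $K_0$, every eigenpair of $Q$ therefore satisfies the claimed bound strictly. By compactness of the unit sphere, this is an open condition on $Q$. It transfers to the dropout iterates by the portmanteau theorem. ∎
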